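\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm, booktabs, fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\plu}{\operatorname{plu}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}

\begin{document}
\title{On the Randomized Metric Distortion of Three Voters\\ and of Three Rankings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In metric single winner determination, a candidate of small total distance to the voters must be chosen from the voters' rankings alone. Pulyassary and Swamy gave an instance with seven voters and three distinct rankings on which every randomized social choice function has distortion at least $2.063164$. We show that three voters force more, and we find the exact value: with three voters and an unrestricted number of candidates, the optimal randomized distortion is $7-2\sqrt6\approx2.10102$. The upper bound holds for all metrics. Still using only three distinct rankings, and allowing many candidates, we prove lower bounds of $2.1063$ for five voters, $2.1029$ for seven voters, and $2.1126$ for $49$ voters. The last agrees to four decimal places with the best lower bound known for unrestricted elections, which we do not improve.
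\end{abstract}

\section{Introduction}

A social choice function sees how the voters rank the candidates, but not the costs behind those rankings. Its \emph{distortion} \cite{PR} is the worst-case ratio between the expected total cost of its choice and the least total cost of any candidate. When costs are distances in a metric space, the best distortion of a deterministic function is $3$ \cite{ABP,GHS}. For randomized functions the answer was conjectured to be $2$ \cite{GKM}.

Two independent papers refuted this conjecture. Pulyassary and Swamy \cite{PS} wrote a linear program for the best distribution on a given profile. They found a profile on which its value is $2.063164$; it has seven candidates and three rankings, held by three, three and one voters. Charikar and Ramakrishnan \cite{CR} gave a family of profiles whose values approach roughly $2.11264$, and conjectured that this is optimal. The upper bound has since fallen to $2.753$ \cite{CRWW}, to $5/2$ \cite{Frank,Ye}, to about $2.136$ \cite{Shah}, and to $2.1248$ \cite{Cai}.

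We ask how large the distortion can be on profiles as simple as that of \cite{PS}, with few voters and few rankings. Let $\rho_n$ be the optimal randomized distortion for $n$ voters and any finite number of candidates. Random dictatorship gives $\rho_n\le3-2/n$ \cite{AP}, so the conjectured bound of $2$ holds for two voters. We settle the first case in which it can fail:
\[
\rho_3=7-2\sqrt6=2.10102\ldots
\]
Thus three voters give a stronger bound than the seven of \cite{PS}, and no three-voter instance can improve it. More precisely, for three voters and $m\ge3$ candidates we construct a distribution with distortion at most
\[
1+\frac{2}{1+\sqrt{2m/(3(m-1))}}
\]
(Theorem~\ref{thm:upper}), and we match the limit of this expression as $m\to\infty$ (Theorem~\ref{thm:three}). For three voters, the bound of $2$ holds with three candidates and fails with four.

We then let the three rankings have unequal support (Theorem~\ref{thm:blocs}). With the bloc sizes $3,3,1$ of \cite{PS} and more candidates, the bound $2.063164$ rises to $2.1029$. We also obtain $\rho_5>2.1063$ and $\rho_{49}>2.1126$, and we reach the bound of \cite{CR} with three rankings, the fewest for which the distortion can exceed $2$. These results do not narrow the gap between $2.11264$ and $2.1248$ for unrestricted elections, and we prove no matching upper bound for unequal blocs.

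Our lower bounds use the $(0,1,2,3)$-metrics of \cite{CR}, and their idea of combining three first choices with many light candidates. The masses in Theorem~\ref{thm:blocs} are also theirs. They equalize the light candidates by splitting the voters among different orderings. With only three rankings this is unavailable, and we use the joint mixability theorem of Wang and Wang \cite{WW} instead. Our upper bound splits costs by distance thresholds, as in \cite{CRWW}. The distribution is a perturbed maximal lottery \cite{Fishburn}: we add a bonus for first choices to the stationarity equation of maximal lotteries (see \cite[Section 3]{Cai} for that equation and its history).

\section{Preliminaries}

As in \cite{PS}, we call the voters \emph{clients} and the candidates \emph{facilities}. Each client $j\in\C$ has a strict ranking $\succ_j$ of the finite set $\F$, with first choice $t_j$. We write $i\succeq_j i'$ if $i\succ_j i'$ or $i=i'$. A metric $d$ on $\C\cup\F$, in which points may be colocated, is \emph{consistent} with the profile $\sigma=[\succ_j]_{j\in\C}$ if $i\succ_j i'$ implies $d_{ij}\le d_{i'j}$. We denote this by $d\triangleleft\sigma$. Let $\cost(i)=\frac1{|\C|}\sum_{j\in\C}d_{ij}$, and define
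\[
\dist(\sigma)=\inf_{q\in\Delta_\F}\ \sup_{d\triangleleft\,\sigma}\ \frac{\sum_{i\in\F}q_i\cost(i)}{\min_{o\in\F}\cost(o)} .
\]
Every randomized social choice function (SCF) has distortion at least $\dist(\sigma)$ on $\sigma$, and the linear program of \cite{PS} computes a distribution attaining this value. So $\rho_n$ is the supremum of $\dist(\sigma)$ over profiles with $n$ clients.

A \emph{bloc} is a group of clients with the same ranking, and its \emph{share} is its fraction of $\C$. We use one consequence of consistency and the triangle inequality. For facilities $i,i',o$ and clients $j,k$,
\begin{equation}\label{eq:hop}
i\succeq_j i'\ \text{ and }\ i'\succeq_k o
\quad\Longrightarrow\quad
d_{ij}\le d_{i'j}\le d_{i'k}+d_{ok}+d_{oj}\le d_{oj}+2d_{ok}.
\end{equation}

Two blocs never force distortion above $2$. If their shares are $w_1,w_2$, give their first choices the masses $w_1/w_2$ and $w_2/w_1$. A client is at least as close to its own first choice as to $o$. Bound its distance to the other bloc's first choice by \eqref{eq:hop}, averaged over $k$ in that bloc. The mass-weighted sum of $\cost(i)-\cost(o)$ is then at most $2\cost(o)$, while the total mass is at least $2$.

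\section{A randomized SCF for three clients}

In this section $\C=\{1,2,3\}$. Call a facility \emph{dominated} if there is another facility that all three clients prefer to it. Deleting all dominated facilities preserves the first choices and, for every consistent metric, the optimal cost.

Given masses $p\in\mathbb R_{\ge0}^{\F}$, let $u_j(i)=\sum_{i':\,i\succ_j i'}p_{i'}$ be the mass that client $j$ ranks below $i$. Put
\[
\ell(i)=\frac13\sum_{j}u_j(i),\qquad
\ell(i,i')=\frac13\sum_j\min\{u_j(i),u_j(i')\}.
\]
The minimum here is the mass that $j$ ranks below both $i$ and $i'$. We first replace the quantifier over metrics by three families of inequalities.

\begin{lemma}\label{lem:tests}
Suppose that no facility is dominated, that $\beta=\sum_ip_i>0$, and that
\begin{equation}\label{eq:tests}
\ell(i)\le1\quad\forall i\in\F,\qquad
\ell(t_j)\le\tfrac23\quad\forall j\in\C,\qquad
\ell(t_j,t_k)\le\tfrac13\quad\forall j\ne k.
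\end{equation}
Then $q=p/\beta$ satisfies $\sum_iq_i\cost(i)\le(1+2/\beta)\cost(o)$ for every $d\triangleleft\sigma$ and every $o\in\F$.
\end{lemma}

\begin{proof}
Write $y_j=d_{oj}$, and number the clients so that $y_1\le y_2\le y_3$. We claim that for every facility $i$ and client $j$,
\begin{equation}\label{eq:levels}
\frac{d_{ij}-y_j}{2}\le y_1\,\mathbf 1[o\succ_j i]+(y_2-y_1)\,\mathbf 1[t_1\succ_j i]+(y_3-y_2)\,\mathbf 1[t_1\succ_j i\text{ and }t_2\succ_j i].
\end{equation}
If $i\succeq_j o$, the left side is nonpositive. So assume $o\succ_j i$. If $i\succeq_j t_1$, then \eqref{eq:hop} with $i'=t_1$ and $k=1$ bounds the left side by $y_1$. If $t_1\succ_j i\succeq_j t_2$, it is at most $y_2$ in the same way. In the remaining case the right side equals $y_3$. Since $i$ is not dominated, some client $k$ prefers $i$ to $o$, and \eqref{eq:hop} with $i'=i$ bounds the left side by $y_k\le y_3$. This proves the claim.

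Multiply \eqref{eq:levels} by $p_i$, sum over $i$, and average over $j$:
\begin{align*}
\frac12\sum_ip_i\bigl(\cost(i)-\cost(o)\bigr)
&\le y_1\ell(o)+(y_2-y_1)\ell(t_1)+(y_3-y_2)\ell(t_1,t_2)\\
&\le y_1+\tfrac23(y_2-y_1)+\tfrac13(y_3-y_2)=\cost(o).
\end{align*}
Dividing by $\beta/2$ completes the proof.
\end{proof}

It remains to find a solution of \eqref{eq:tests} with large total mass. We take the solution of a fixed-point equation that involves no pairs of facilities, and then show that the pair constraints hold as well.

\begin{theorem}\label{thm:upper}
Let $m\ge3$ and $\beta_m=1+\sqrt{2m/(3(m-1))}$. Every profile $\sigma$ with three clients and at most $m$ facilities satisfies
\[
\dist(\sigma)\le1+\frac2{\beta_m}<7-2\sqrt6 .
\]
The same holds for every profile with at most $m$ facilities that consists of three blocs of equal size.
\end{theorem}

\begin{proof}
The sequence $\beta_m$ decreases strictly from $\beta_3=2$ to $1+\sqrt{2/3}$, and $1+2/(1+\sqrt{2/3})=7-2\sqrt6$. Delete the dominated facilities. If all first choices coincide, only one facility remains and there is nothing to prove.

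Suppose next that $t_1=t_2\ne t_3$. Put mass $2$ on $t_1$ and mass $\frac12$ on $t_3$. Then $u_1,u_2\le\frac12$ and $u_3\le2$ everywhere, so $\ell(i)\le1$ for all $i$. Also $\ell(t_1)=\ell(t_1,t_2)=\frac13$, $\ell(t_3)=\frac23$ and $\ell(t_1,t_3)=0$. Lemma~\ref{lem:tests} applies with $\beta=\frac52>\beta_m$.

Now let the first choices be distinct. Since $\beta_m$ is decreasing, we may assume that exactly $m\ge3$ facilities remain. Set
\[
\kappa=\sqrt{\frac{2}{3m(m-1)}},\qquad \beta=\beta_m=1+m\kappa,\qquad
g_i=\begin{cases}\kappa+\frac13&\text{if }i\in\{t_1,t_2,t_3\},\\ \kappa&\text{otherwise.}\end{cases}
\]
On the simplex $\{p\ge0:\sum_ip_i=\beta\}$, consider the continuous map
\[
\Phi_i(p)=\frac{p_i\ell(i)+\frac12p_i^2+\frac12g_i^2}{1+\kappa}.
\]
Each client ranks each pair of distinct facilities in exactly one way, so $\sum_i\bigl(p_i\ell(i)+\frac12p_i^2\bigr)=\frac12\beta^2$. Moreover $\sum_ig_i^2=m\kappa^2+2\kappa+\frac13$. Hence
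\[
\beta^2+\sum_ig_i^2-2(1+\kappa)\beta=m(m-1)\kappa^2-\tfrac23=0,
\]
which says that $\Phi$ maps the simplex to itself. By Brouwer's theorem it has a fixed point $p$. Every $p_i$ is positive because $g_i>0$, and
\begin{equation}\label{eq:fixed}
\ell(i)=1+\kappa-\frac{p_i}{2}-\frac{g_i^2}{2p_i}\qquad\forall i\in\F.
\end{equation}
By the AM--GM inequality, $\ell(i)\le1+\kappa-g_i$. This gives the first two families in \eqref{eq:tests}.

For the third family, it suffices by symmetry to treat $t_1,t_2$ when $t_1\succ_3t_2$. The larger of $u_j(t_1)$ and $u_j(t_2)$ equals $\beta-p_{t_1}$ for $j=1$, equals $\beta-p_{t_2}$ for $j=2$, and is at least $p_{t_2}$ for $j=3$. A minimum and a maximum of two numbers add up to their sum, so
\[
\ell(t_1,t_2)\le\ell(t_1)+\ell(t_2)-\frac{2\beta-p_{t_1}}3 .
\]
Substituting \eqref{eq:fixed}, with $g=\kappa+\frac13$, and using AM--GM twice, we get
\begin{align*}
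\ell(t_1,t_2)&\le2+2\kappa-\frac{2\beta}3-\Bigl(\frac{p_{t_1}}6+\frac{g^2}{2p_{t_1}}\Bigr)-\Bigl(\frac{p_{t_2}}2+\frac{g^2}{2p_{t_2}}\Bigr)\\
&\le2+2\kappa-\frac{2\beta}3-\frac g{\sqrt3}-g
\;=\;1-\frac1{3\sqrt3}-\frac23m\kappa+\Bigl(1-\frac1{\sqrt3}\Bigr)\kappa .
\end{align*}
Since $(m-\frac12)^2\ge m(m-1)$, we have $m\kappa\ge\sqrt{2/3}+\kappa/2$. Also $\kappa\le\frac13$. Therefore $\ell(t_1,t_2)\le0.264+0.09\kappa<\frac13$, and Lemma~\ref{lem:tests} gives the bound.

Finally, given three equal blocs, partition the clients into triples with one client from each bloc. All triples have the same profile, so the same $q$ serves them all. Lemma~\ref{lem:tests} holds for every undominated $o$, so we may average it over the triples with $o$ optimal for the whole instance.
\end{proof}

\section{Lower bounds for the distortion of randomized SCFs}

Let $s_{oi}$ be the fraction of clients with $o\succ_j i$, and let $\plu(o)$ be the fraction with $t_j=o$. The next lemma is the dual form of \cite[Lemma 2]{CR}. We include its short proof.

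\begin{lemma}\label{lem:dual}
Let $\mu\in\mathbb R^\F_{\ge0}$ satisfy $\sum_o\mu_os_{oi}\ge L$ for all $i\in\F$, and let $W=\sum_o\mu_o(1-\plu(o))>0$. Then $\dist(\sigma)\ge1+2L/W$.
\end{lemma}

\begin{proof}
Fix $o\in\F$. Put $y_j=\mathbf 1[t_j\ne o]$ and $d_{ij}=y_j+2\cdot\mathbf 1[o\succ_j i]$. These distances respect the rankings. They extend to a metric by shortest paths provided that $d_{ij}\le d_{ik}+d_{i'k}+d_{i'j}$ always holds. The right side is at least $d_{ik}+y_k+y_j$. This suffices when $i=o$, since $d_{oj}=y_j$. It also suffices when $i\ne o$, since then $d_{ik}+y_k\ge2$.

In this metric, $\cost(o)=1-\plu(o)$ and $\cost(i)=\cost(o)+2s_{oi}$. So if $q$ has distortion at most $1+2\lambda$, then $\sum_iq_is_{oi}\le\lambda(1-\plu(o))$ for every $o$. Multiplying by $\mu_o$ and summing gives $L\le\lambda W$.
\end{proof}

The sum $\sum_o\mu_os_{oi}$ is the average mass ranked above $i$. We will make it the same for all facilities, working first with a continuum of them.

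A \emph{layout} for three blocs with shares $w_1,w_2,w_3$ consists of three facilities $t_1,t_2,t_3$ with positive masses $\mu_1,\mu_2,\mu_3$, and a finite measure space called the \emph{cloud}. Let $M$ be the total mass, including the cloud. Each bloc $k$ has a measurable \emph{position} function $h_k$ on the three facilities and the cloud, with these properties:
\begin{itemize}
\item the intervals $[h_k(t_l),h_k(t_l)+\mu_l)$ for $l=1,2,3$ are disjoint subsets of $[0,M]$, and $h_k(t_k)=0$;
\item $h_k$ maps the measure on the cloud to Lebesgue measure on the rest of $[0,M]$.
\end{itemize}
The layout has \emph{level} $L$ if $\sum_kw_kh_k=L$ at $t_1,t_2,t_3$ and almost everywhere on the cloud.

\begin{lemma}\label{lem:layout}
Suppose that three blocs have a layout of level $L$, and let $W=M-\sum_kw_k\mu_k$. For every $\varepsilon>0$, there are a finite set of facilities and a ranking for each bloc such that $\dist(\sigma)\ge1+2(L-\varepsilon)/W$.
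\end{lemma}

\begin{proof}
For each bloc, cut the part of $[0,M]$ occupied by the cloud into finitely many intervals of length at most $\varepsilon$. Classify the points of the cloud by the triple of intervals containing their positions. Each class of positive measure becomes a facility, with that measure as its mass.

Bloc $k$ ranks all facilities in the order of their intervals, breaking ties arbitrarily. The mass it ranks above a facility is at least the left endpoint of that facility's interval. This endpoint is $h_k(t_l)$ for $t_l$, and is at least $h_k-\varepsilon$ at every point of a class. The first choice of bloc $k$ is $t_k$. Now apply Lemma~\ref{lem:dual} with $L-\varepsilon$.
\end{proof}

To make the level constant on the cloud, we use the following published result.

\begin{theorem}[Wang and Wang \cite{WW}]\label{thm:WW}
Let $F_1,\dots,F_n$ be distributions whose supports are bounded intervals $[a_k,b_k]$, and whose densities on these intervals are either all nonincreasing or all nondecreasing. Let $m_k$ be the mean of $F_k$, and let $\Lambda=\max_k(b_k-a_k)$. There are random variables $X_k\sim F_k$ with almost surely constant sum if and only if
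\[
\sum_k(m_k-a_k)\ge\Lambda\qquad\text{and}\qquad\sum_k(b_k-m_k)\ge\Lambda .
\]
\end{theorem}

For nonincreasing densities, $m_k-a_k\le b_k-m_k$, so only the first inequality needs checking. For nondecreasing densities, only the second does.

We adjust means by one simple device. Suppose that two parts of the cloud, of masses $x$ and $y$, share the interval $[0,x+y]$, and let $0\le e\le\min\{x,y\}$. In their \emph{$e$-blend}, the first part has density $1$ on $[0,x-e]$ and density $\frac12$ on $[x-e,x+e]$, and the second part takes the remainder. The first density is nonincreasing on a support of length $x+e$, and the second is nondecreasing on a support of length $y+e$. Compared with $e=0$, a mass of $e/2$ from each part has moved a distance $e$. So the mean positions are
\begin{equation}\label{eq:blend}
\frac x2+\frac{e^2}{2x}\qquad\text{and}\qquad x+\frac y2-\frac{e^2}{2y}.
\end{equation}

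\subsection{Three clients}

\begin{theorem}\label{thm:three}
For every $\varepsilon>0$ there is a profile with three clients on which every randomized SCF has distortion at least $7-2\sqrt6-\varepsilon$. Consequently $\rho_3=7-2\sqrt6$.
\end{theorem}

\begin{proof}
Let
\[
\delta=\sqrt{2/3}\approx0.81650,\quad r=1-\delta\approx0.18350,\quad y=4\delta-3\approx0.26599,\quad e=\sqrt{2y(\tfrac56-\delta)}\approx0.09464 .
\]
Each $t_j$ has mass $\frac13$. The cloud has parts $X_1,X_2,X_3$ of mass $r$ each and a part $Y$ of mass $y$, for a total of $\delta$. With indices modulo $3$, client $j$ arranges them in the order
\[
t_j,\qquad\text{the $e$-blend of $X_{j+1}\cup X_{j+2}$ with $Y$},\qquad t_{j+1},\qquad X_j,\qquad t_{j+2}.
\]
The parts $X_{j+1}$ and $X_{j+2}$ each take half of the first density of the blend, and $X_j$ is spread uniformly over its interval. This specifies the distribution of each $h_j$ on each part. We will choose their joint distribution so that $h_1+h_2+h_3=3\delta$.

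The blend has length $2r+y=2\delta-1$. So each $t_j$ has positions $0$, $2\delta-\frac23$ and $\delta+\frac23$, whose sum is $3\delta$.

On $Y$, by \eqref{eq:blend}, each position has mean
\[
\frac13+2r+\frac y2-\frac{e^2}{2y}=\frac56-\Bigl(\frac56-\delta\Bigr)=\delta .
\]
The three densities are nondecreasing, with supports of length $y+e<0.37$. The distances from the means to the right endpoints sum to at least $3y/2>0.39$. So Theorem~\ref{thm:WW} gives a coupling with constant sum, and that sum is $3\delta$.

On $X_j$, the position $h_j$ has mean $\delta+\frac23-\frac r2$, and the other two positions have mean $\frac13+r+\frac{e^2}{4r}$. The sum $S$ of the three means satisfies
\[
r(S-3\delta)=(1-\delta)\Bigl(\frac{17}6-\frac{7\delta}2\Bigr)+(4\delta-3)\Bigl(\frac56-\delta\Bigr)=\frac13-\frac{\delta^2}2=0 .
\]
The three densities are nonincreasing, and the longest support has length $2r+e<0.47$. The distances from the left endpoints to the means sum to $\frac{5r}2+\frac{e^2}{2r}>0.48$. So Theorem~\ref{thm:WW} again gives a coupling with constant sum $3\delta$.

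Take each part of the cloud to be the probability space of its coupling, scaled to the mass of that part. We obtain a layout of level $L=\delta$ with $W=(1+\delta)-\frac13=\delta(1+\delta)$. Lemma~\ref{lem:layout} gives profiles whose distortion is arbitrarily close to
\[
1+\frac2{1+\delta}=7-2\sqrt6 .
\]
Theorem~\ref{thm:upper} supplies the matching upper bound.
\end{proof}

\subsection{Three blocs of unequal size}

\begin{theorem}\label{thm:blocs}
Consider three nonempty blocs with shares $a,b\le\frac12$ and $c\le\frac14$. Let $\gamma$ satisfy $b\le\gamma<\frac12$ and $c<\gamma<b+c$, and put
\[
Q=1-2\gamma(1-\gamma),\qquad L=\frac{(1-a)Q}{b},\qquad\varphi=\frac{\gamma-c}{b},\qquad e=\sqrt{\frac{\varphi(1-\varphi)(\gamma-b)}{\gamma c}} .
\]
Suppose that $L>1-b$ and $e\le\min\{\varphi,1-\varphi\}$. Then for every $\varepsilon>0$ the blocs can be given rankings of a finite set of facilities so that every randomized SCF has distortion at least $1+2/\beta-\varepsilon$, where
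\[
\beta=\frac{1-a}{a}+\frac{1-b}{1-a}-\frac cL\Bigl(\frac1a+1-2\gamma\Bigr).
\]
\end{theorem}

\begin{proof}
Give the first choices the masses
\[
\mu_1=\frac{L-1+b}{a},\qquad\mu_2=\frac Qb-1,\qquad\mu_3=1-2\gamma .
\]
All are positive, since $L>1-b$ and $Q>\frac12\ge b$. The cloud has mass $2\gamma$. It consists of a part $X$ holding a fraction $\varphi\in(0,1)$ of this mass, and a part $Y$ holding the rest. The blocs use the orders
\[
\begin{array}{ll}
\text{share }a:&t_1,\ X,\ Y,\ t_3,\ t_2;\\
\text{share }b:&t_2,\ Y,\ t_3,\ X,\ t_1;\\
\text{share }c:&t_3,\ \text{the $2\gamma e$-blend of $X$ with $Y$},\ t_2,\ t_1.
\end{array}
\]
Write $H=ah_1+bh_2+ch_3$. We will use the identities
\[
c+b\varphi=\gamma\qquad\text{and}\qquad a\mu_1+b\mu_2+2\gamma(1-\gamma)=a\mu_1+1-b=L .
\]
The cloud and $t_3$ together have mass $1$, so
\begin{align*}
H(t_1)&=(b+c)(1+\mu_2)=L,\\
H(t_2)&=a(\mu_1+1)+c=L,\\
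H(t_3)&=a\mu_1+b\mu_2+2\gamma\bigl(a+b(1-\varphi)\bigr)=a\mu_1+b\mu_2+2\gamma(1-\gamma)=L .
\end{align*}

For a point of the cloud, let $z_k\in[0,1]$ be the fraction of the cloud that precedes it in the order of bloc $k$, and let $Z=az_1+bz_2+cz_3$. On the cloud,
\[
H=a\mu_1+b\mu_2+(c+b\mathbf 1_X)(1-2\gamma)+2\gamma Z .
\]
By \eqref{eq:blend} and the choice of $e$, the means of $2\gamma Z$ on $X$ and on $Y$ are, respectively,
\begin{align*}
2\gamma\Bigl[a\frac\varphi2+b\Bigl(1-\frac\varphi2\Bigr)+c\Bigl(\frac\varphi2+\frac{e^2}{2\varphi}\Bigr)\Bigr]&=\gamma-b(1-\varphi)(1-2\gamma),\\
2\gamma\Bigl[a\frac{1+\varphi}2+b\frac{1-\varphi}2+c\Bigl(\frac{1+\varphi}2-\frac{e^2}{2(1-\varphi)}\Bigr)\Bigr]&=\gamma+b\varphi(1-2\gamma).
\end{align*}
On either part, the mean of $H$ is therefore $a\mu_1+b\mu_2+\gamma+(c+b\varphi)(1-2\gamma)=L$.

On $X$, the variables $az_1,bz_2,cz_3$ have nonincreasing densities. Their supports have lengths $a\varphi$, $b\varphi$ and $c(\varphi+e)$, each at most $\varphi/2$. The distances from the left endpoints to the means sum to at least $(a+b+c)\varphi/2=\varphi/2$. By Theorem~\ref{thm:WW}, the variables can be coupled so that $Z$ is constant on $X$. The same argument applies on $Y$, with nondecreasing densities, right endpoints, and $1-\varphi$ in place of $\varphi$.

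This gives a layout of level $L$, with
\begin{align*}
W&=(1-a)\mu_1+(1-b)\mu_2+1-c(1-2\gamma)\\
&=\frac{1-a}aL+\frac{1-b}{1-a}L+1-\frac{1-b}a-c(1-2\gamma)=\beta L,
\end{align*}
where the last step uses $1-(1-b)/a=-c/a$. Lemma~\ref{lem:layout} completes the proof.
\end{proof}

\begin{corollary}
We have $\rho_5\ge99/47>2.1063$, $\rho_7\ge143/68>2.1029$, and $\rho_{49}\ge25400/12023>2.1126$. Each bound is approached by profiles with three distinct rankings. There is also a profile with three distinct rankings and $\dist(\sigma)>2.11263$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:blocs} with the parameters below. Each row satisfies its hypotheses; the columns $\varphi$, $e$ and $L$ are rounded.
\begin{center}
\begin{tabular}{lccccll}
\toprule
bloc sizes&$\gamma$&$\varphi$&$e$&$L$&$\beta$&$1+2/\beta$\\
\midrule
$2,\ 2,\ 1$&$2/5$&$0.500$&$0$&$0.780$&$47/26$&$99/47$\\
$3,\ 3,\ 1$&$3/7$&$0.667$&$0$&$0.680$&$136/75$&$143/68$\\
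$21,\ 19,\ 9$&$2/5$&$0.558$&$0.203$&$0.766$&$24046/13377$&$25400/12023$\\
$429505,\ 388082,\ 182413$&$0.397166$&$0.553$&$0.176$&$0.766$&$1.797534\ldots$&$2.112635\ldots$\\
\bottomrule
\end{tabular}
\end{center}
The last row uses the limiting parameters of \cite[Table 1]{CR} and recovers their bound.
\end{proof}

\appendix
\section{Two small instances with three clients}

The following instances need only Lemma~\ref{lem:dual}.

\paragraph{Four facilities.} Give $t_1,t_2,t_3,x$ the masses $5,6,7,3$, and take the rankings
\[
1:\ t_1\succ x\succ t_2\succ t_3,\qquad
2:\ t_2\succ x\succ t_3\succ t_1,\qquad
3:\ t_3\succ t_1\succ x\succ t_2 .
\]
Summed over the clients, the masses ranked above $t_1,t_2,t_3,x$ are $0+16+7$, $8+0+15$, $14+9+0$ and $5+6+12$. Each sum is $23$. So $L=23/3$ and $W=15$, and $\dist(\sigma)\ge91/45>2$. By Theorem~\ref{thm:upper}, three clients and three facilities never force distortion above $2$.

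\paragraph{Nine facilities.} For $j=1,2,3$, give $t_j,x_j,y_j$ the masses $9,3,1$. With indices modulo $3$, client $j$ has the ranking
\[
t_j\succ x_{j+1}\succ x_{j+2}\succ y_j\succ y_{j+1}\succ y_{j+2}\succ t_{j+1}\succ x_j\succ t_{j+2}.
\]
Summed over the clients, the mass ranked above a facility is $0+18+30$ for each $t_j$, $9+12+27$ for each $x_j$, and $15+16+17$ for each $y_j$. Each sum is $48$. So $L=16$ and $W=30$, and $\dist(\sigma)\ge31/15>2.0666$, which already exceeds the bound of \cite{PS}. By Theorem~\ref{thm:upper}, this cannot happen with three clients and seven facilities, since $1+2/\beta_7<2.0628$.

\end{document}
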